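\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\dd}{\,{\rm d}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{On the Speed at Which the Power of Tests for Poisson Processes
Tends to One. Singular Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider one-sided tests for the location of a jump, or of a cusp of order
$\kappa\in(0,1/2)$, in the intensity of a Poisson process. We compare their
limit power functions as the local alternative $u$ tends to infinity.
Simulations had suggested that in both models the test based on the Bayes
estimator approaches power one fastest. For a jump we prove that it does beat
the three other standard tests, by an explicit power of $u$. For a cusp the
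conclusion is false at every level: its error probability exceeds that of the
likelihood ratio test by a factor $\exp\{(c+o(1))u^{2\kappa}\}$, and we find
$c>0$. In both models all four tests can be improved exponentially, and an
integral test gives the limit of the improvement.
\end{abstract}

\section{Introduction}

Dachian, Kutoyants and Yang \cite{DKY} studied four one-sided tests for the
location of a singularity of a Poisson intensity: the general likelihood ratio
test (GLRT), the Wald test (WT), a test based on the Bayes estimator (BT1) and
a test based on the averaged likelihood ratio (BT2). They compared the limit
power functions of the first three by simulation. For the cusp and for the
jump alike, they observed that the power of the BT1 approaches $1$ fastest. We
ask whether this remains true as the local alternative $u$ tends to infinity,
and how much faster an arbitrary test can be.

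Let $\hat\alpha(u)$, $\alpha^\circ(u)$, $\tilde\alpha(u)$ and
$\alpha^\star(u)$ be the limit probabilities of the error of the second kind
of the GLRT, WT, BT1 and BT2. Throughout, the level $\varepsilon\in(0,1)$ is
fixed, the sample size tends to infinity first, and then $u\to\infty$. The two
models give opposite answers. For a cusp of order $\kappa\in(0,1/2)$, with
$H=\kappa+1/2$, we prove
$$
\ln\frac{\tilde\alpha(u)}{\hat\alpha(u)}\sim\gamma Hk_\varepsilon u^{2\kappa},
\qquad
\ln\frac{\alpha^\circ(u)}{\hat\alpha(u)}\sim\gamma Hg_\varepsilon u^{2\kappa},
\qquad
\ln\frac{\alpha^\star(u)}{\hat\alpha(u)}=o(u^{2\kappa}).
$$
Here $k_\varepsilon,g_\varepsilon>0$ are the thresholds of the BT1 and the WT,
and $\gamma\in(0,1)$ is an explicit function of $\kappa$. Thus the BT1 and the
WT lag behind the GLRT, each by its own threshold on the $u$-axis. For a jump
we prove
$$
\hat\alpha(u)\asymp\alpha^\circ(u)\asymp\alpha^\star(u)\asymp u^{-3/2}e^{-Iu},
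\qquad \tilde\alpha(u)\asymp u^{-3/2-\nu}e^{-Iu},
$$
with explicit $I>0$ and $\nu\in(0,1)$, so that the BT1 is the fastest of the
four. Finally, in both models a single test attains the strictly larger
exponent of the Neyman-Pearson test (N-PT). It must pay a price of iterated
logarithm type, which we determine.

Comparing tests by the decay of the error of the second kind goes back to
Hodges and Lehmann \cite{HL}. Optimal tests in other non regular models are
studied in \cite{Yu} and \cite{SO}. The earlier results closest to our cusp
problem are those of Hashorva, Mishura and Seleznjev \cite{HMSe} and Hashorva,
Mishura and Shevchenko \cite{HMSh} on Gaussian non-crossing probabilities with
a large trend. Our computation of the leading term follows their method of
minimal norm majorants. That term is common to the four tests. The two-term
expansion of \cite{HMSh} requires a finite extremal measure and a fixed
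boundary, while here the measure is infinite and the boundary shrinks to zero.
We therefore estimate the ratios directly, without expanding the individual
probabilities. In the jump case we use the random walk estimates of
A\"{\i}d\'ekon and Shi \cite{AS}; the factor $u^{-3/2}$ is familiar from
\cite{Ig}. Our last result rests on the integral test of Qualls and Watanabe
\cite{QW}. The link between such tests and the cost of an unknown alternative
is classical in sequential analysis (see \cite{RS} and, recently, \cite{Ba}).

\section{Preliminaries}

We observe $n$ independent Poisson processes on $[0,\tau]$ with an intensity
$\lambda(\vartheta,t)$ separated from zero, and test $\vartheta=\vartheta_1$
against $\vartheta=\vartheta_1+u\varphi_n$, $u>0$. The singularity lies inside
$(0,\tau)$. The two models of \cite{DKY}, and the laws $\Pb_u$ of their limit
likelihood ratios $Z(v)=e^{Y(v)}$, $v\ge0$, are the following.

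\smallskip
\emph{Cusp.} Here $\lambda(\vartheta,t)=a|t-\vartheta|^\kappa+h(t)$ with
$a\neq0$ and $0<\kappa<1/2$, and we take $h$ continuously differentiable. The
rate $\varphi_n$ is a constant multiple of $n^{-1/(2H)}$. Under $\Pb_u$,
$$
Y(v)=W(v)+f_u(v),\qquad f_u(v)=\tfrac12\bigl(u^{2H}-|u-v|^{2H}\bigr),
$$
where $W$ is a fractional Brownian motion (fBm), with covariance
$R(s,t)=\frac12(|s|^{2H}+|t|^{2H}-|s-t|^{2H})$.

\smallskip
\emph{Jump.} Here $\lambda(\vartheta,t)=\lambda(t-\vartheta)$, where $\lambda$
is continuously differentiable apart from one jump from $\lambda_-$ to
$\lambda_+$. We put $\rho=\lambda_-/\lambda_+\ne1$ and
$\varphi_n=1/(n\lambda_+)$. Under $\Pb_u$,
$$
Y(v)=N(v)\ln\rho-(\rho-1)v,
$$
where the Poisson process $N$ has intensity $\rho$ on $[0,u)$ and $1$
afterwards.

\smallskip
Let $Z_n(v)$ be the likelihood ratio of $\vartheta_1+v\varphi_n$ with respect
to $\vartheta_1$. Under $\vartheta_1+u\varphi_n$, $u\ge0$, the law of $Z_n$
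converges weakly to $\Pb_u$, in the uniform topology for the cusp and in the
Skorokhod topology for the jump \cite{DKY}. Let $\hat u$ be the first point at
which $Z$ or its left limit equals $\sup Z$, and let
$\tilde u=\int_0^\infty vZ(v)\dd v\big/\int_0^\infty Z(v)\dd v$. The limit
power functions of the four tests are one minus
\begin{align*}
\hat\alpha(u)&=\Pb_u\{\sup Z\le h_\varepsilon\},&
\alpha^\circ(u)&=\Pb_u\{\hat u\le g_\varepsilon\},\\
\tilde\alpha(u)&=\Pb_u\{\tilde u\le k_\varepsilon\},&
\alpha^\star(u)&=\Pb_u\Bigl\{\int_0^\infty Z(v)\dd v\le m_\varepsilon\Bigr\},
\end{align*}
where the thresholds make these probabilities equal to $1-\varepsilon$ at
$u=0$. For an arbitrary test $\psi_n$, the power at
$\vartheta_1+u\varphi_n$ is denoted by $\beta(\psi_n,u)$. The class
$\mathcal K_\varepsilon$ consists of the tests with
$\beta(\psi_n,0)\to\varepsilon$.

Both models have the \emph{restart property}: for $0\le t\le u$, under
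$\Pb_u$, the process
$$
Z^t(v)=Z(t+v)/Z(t),\qquad v\ge0,
$$
has the law $\Pb_{u-t}$. In the jump case it is also independent of the path
on $[0,t]$.

The letters $c$ and $C$ denote positive constants that do not depend on $u$.
The sign $\asymp$ means that the ratio of the two sides lies between two such
constants for large $u$.

\section{Cusp-type singularity}

Put $a_j=(-\kappa)_j/(1-2\kappa)_j$, where $(x)_j=x(x+1)\cdots(x+j-1)$. Then
$a_0=1$, while for $j\ge1$ the $a_j$ are negative and of order $j^{\kappa-1}$.
Hence the equation
\begin{equation}\label{root}
{}_2F_1(1,-\kappa;1-2\kappa;\omega)=\sum_{j\ge0}a_j\omega^j=0
\end{equation}
has exactly one root $\omega\in(0,1)$. We define
$$
\gamma=\frac{\Gamma(1-\kappa)}{\Gamma(1+\kappa)\Gamma(1-2\kappa)}
\Bigl(\frac{1-\omega}{\omega}\Bigr)^{2\kappa}.
$$
Since $\sup Z>1$ almost surely, we have $h_\varepsilon>1$ and
$g_\varepsilon,k_\varepsilon,m_\varepsilon>0$.

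\begin{theorem}\label{T1}
Let $\kappa\in(0,1/2)$ and $\varepsilon\in(0,1)$. Then $0<\gamma<1$ and, as
$u\to\infty$, we have $\ln\hat\alpha(u)\sim-\gamma u^{2H}/2$ and
\begin{align*}
\alpha^\circ(u)&=\hat\alpha(u)\exp\{(\gamma Hg_\varepsilon+o(1))u^{2\kappa}\},\\
\tilde\alpha(u)&=\hat\alpha(u)\exp\{(\gamma Hk_\varepsilon+o(1))u^{2\kappa}\},\\
\alpha^\star(u)&=\hat\alpha(u)\exp\{o(u^{2\kappa})\}.
\end{align*}
\end{theorem}

The theorem is the union of Lemma~\ref{L1} and
Propositions~\ref{P1}--\ref{P3}. We use Slepian's inequality in the following
form. If two jointly Gaussian families have nonnegative cross-covariances,
then the events that each stays below given levels are nonnegatively
correlated. Note that $R\ge0$ on $\mathbb R_+^2$.

\subsection{GLRT}

Introduce on $(0,\omega)$ the infinite measure
$$
\mu({\rm d}s)=\frac{\sin\pi\kappa}{\pi}\,
\frac{(1-\omega)^\kappa\dd s}{s^{1+\kappa}(\omega-s)^\kappa(1-s)}.
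$$
As $\int s^H\mu({\rm d}s)<\infty$, the Gaussian variable $\xi=\int W\dd\mu$ is
well defined. Let $F(t)=\Ex\,\xi W(t)=\int R(s,t)\mu({\rm d}s)$.

\begin{lemma}\label{L1}
We have $F\ge f_1$ on $\mathbb R_+$, with equality on $[0,\omega]$. Moreover,
$\Ex\,\xi^2=\int f_1\dd\mu=\gamma\in(0,1)$.
\end{lemma}

\begin{proof}
Write $\mu=\mu_0+\mu_1$ with $\mu_1({\rm d}s)=s\,\mu({\rm d}s)$, and put
$$
U(t)=\int|s-t|^{2\kappa-1}\mu_1({\rm d}s),\qquad
V(t)=\int\bigl[t^{2\kappa-1}-|s-t|^{2\kappa-1}\bigr]\mu({\rm d}s).
$$
The substitution $x=1/(1-s)$, with $z=1/(1-t)$ and $b=1/(1-\omega)$, gives
$$
U(t)=|1-t|^{2\kappa-1}\,\frac{\sin\pi\kappa}{\pi}
\int_1^b\frac{|x-z|^{2\kappa-1}\dd x}{(x-1)^\kappa(b-x)^\kappa}.
$$
By a classical identity (see \cite[Section 2]{NVV}), the integral equals
$\pi/\sin\pi\kappa$ for $z\in[1,b]$. It decreases as $z$ moves away from this
interval. Hence
\begin{equation}\label{riesz}
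U(t)\le|1-t|^{2\kappa-1},\quad\text{with equality on }[0,\omega].
\end{equation}

For $t>0$ we have
$$
F'(t)=H\int\bigl[t^{2\kappa}+(s-t)|s-t|^{2\kappa-1}\bigr]\mu({\rm d}s)
=HU(t)+HtV(t).
$$
The brackets here and in $V$ are $O(s)$ as $s\to0$, locally uniformly in
$t>0$. By Fubini's theorem, $F'$ is locally absolutely continuous on
$(0,\infty)$ and $F''=2\kappa HV$. Thus $F'-tF''/(2\kappa)=HU$, whereas
$f_1'-tf_1''/(2\kappa)=H|1-t|^{2\kappa-1}$. It follows that
$$
\bigl(t^{-2\kappa}(F'-f_1')\bigr)'
=2\kappa Ht^{-2\kappa-1}\bigl(|1-t|^{2\kappa-1}-U(t)\bigr).
$$
By \eqref{riesz}, this vanishes on $(0,\omega)$ and is nonnegative afterwards.
Since $F(0)=f_1(0)=0$, the first assertion will follow from
$F'(\omega)=f_1'(\omega)$.

Put $D=\gamma(1-\omega)^{-\kappa}$. The Beta integral gives
$\int s^j\mu_0({\rm d}s)=-Da_j\omega^j$ for $j\ge1$. Expanding in powers of
$s$ and using \eqref{root}, we obtain
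\begin{gather*}
\mu_1(0,\omega)=\int\frac{s}{1-s}\,\mu_0({\rm d}s)=D,\\
\int\bigl[1-(1-s/\omega)^{2\kappa-1}\bigr]\mu_0({\rm d}s)
=D\sum_{j\ge1}\frac{(-\kappa)_j}{j!}=-D.
\end{gather*}
Therefore $V(\omega)=-U(\omega)$, and
$F'(\omega)=H(1-\omega)U(\omega)=H(1-\omega)^{2\kappa}=f_1'(\omega)$.

Now $\Ex\,\xi^2=\int F\dd\mu=\int f_1\dd\mu$, and the same moments give
$$
2\int f_1\dd\mu=D+\int\bigl[1-(1-s)^{2\kappa}\bigr]\mu_0({\rm d}s)
=D\;{}_2F_1(-2\kappa,-\kappa;1-2\kappa;\omega).
$$
Comparing coefficients, we see that
$$
{}_2F_1(-2\kappa,-\kappa;1-2\kappa;\omega)
+{}_2F_1(-2\kappa,1-\kappa;1-2\kappa;\omega)=2(1-\omega)^\kappa .
$$
By Euler's transformation, the second term is $(1-\omega)^\kappa$ times the
series \eqref{root}, so it is zero. Hence
$\int f_1\dd\mu=D(1-\omega)^\kappa=\gamma$. Finally, letting $t\to\infty$ in
\eqref{riesz} gives $D\le1$, and so $\gamma<1$.
\end{proof}

Put $q(u,y)=\Pb_u\{\sup Y\le y\}$, so that
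$\hat\alpha(u)=q(u,\ln h_\varepsilon)$. For $v\ge0$ the trend $f_u(v)$ is
nondecreasing in $u$. Hence $q(u,y)$ and $\alpha^\star(u)$ are nonincreasing
in $u$.

\begin{proposition}\label{P1}
For fixed $y>0$ and $t\in\mathbb R$, as $u\to\infty$,
$$
\ln q(u,y)\sim-\frac\gamma2u^{2H},\qquad
\ln\frac{q(u-t,y)}{q(u,y)}=(\gamma Ht+o(1))\,u^{2\kappa}.
$$
\end{proposition}

\begin{proof}
Let $A=u^H$. By self-similarity,
$$
q(u,y)=\Pb\{W+Af_1\le y/A\text{ on }\mathbb R_+\}.
$$
Integrate the inequality against $\mu$ over $(\delta,\omega)$, apply the
Gaussian tail bound, and let $A\to\infty$ and then $\delta\to0$. By
Lemma~\ref{L1} we get $\limsup A^{-2}\ln q\le-\gamma/2$.

For the lower bound, the Cameron-Martin formula gives
$$
q(u,y)=\Ex\bigl[e^{A\xi-\gamma A^2/2};\,G\bigr],\qquad
G=\{W\le y/A+A(F-f_1)\text{ on }\mathbb R_+\}.
$$
We have $F-f_1\ge0$ everywhere, and $F(s)-f_1(s)\ge-f_1(s)\ge s^{2H}/8$ for
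$s\ge4$. Split $\mathbb R_+$ into $[0,2^{-j}]$ with $2^{-j}\asymp A^{-1/H}$,
then $O(\ln A)$ dyadic intervals, and $[4,\infty)$. By self-similarity, the
constraint on each piece has probability at least $c$. Slepian's inequality
gives $\Pb(G)\ge A^{-C}$. Therefore
$$
q(u,y)\ge e^{-\gamma A^2/2-A^{3/2}}\bigl(A^{-C}-\Pb\{\xi<-\sqrt A\}\bigr),
$$
which proves the first relation.

The second relation comes from convexity. Gaussian measures are log-concave,
so the function
$$
\Psi_u(x_1,x_2)=-A^{-2}\ln\Pb\{W+Ax_1f_1\le x_2/A\text{ on }\mathbb R_+\}
$$
is convex on $(0,\infty)^2$. It equals $-A^{-2}\ln q(x_1^{1/H}u,x_1x_2)$, and
hence converges pointwise to $\gamma x_1^2/2$. Consequently its subgradients
at points tending to $(1,y)$ converge to $(\gamma,0)$
\cite[Theorem 24.5]{Ro}. Take $x_1=(1-t/u)^H$ and $x_2=y/x_1$. This point is
at distance $O(1/u)$ from $(1,y)$, and the subgradient inequalities at the two
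points give
$$
\Psi_u(1,y)-\Psi_u(x_1,x_2)=\gamma(1-x_1)+o(1/u)=(\gamma Ht+o(1))/u .
$$
It remains to multiply by $A^2=u^{1+2\kappa}$.
\end{proof}

For a positive function $\alpha(u)$, define the \emph{delays} $d^+(\alpha)$
and $d^-(\alpha)$ as the upper and lower limits, as $u\to\infty$, of
$$
\frac{\ln\alpha(u)-\ln\hat\alpha(u)}{\gamma Hu^{2\kappa}}.
$$
We write $d(\alpha)$ when they agree. By Proposition~\ref{P1}, replacing
$\alpha(u)$ by $\alpha(u-t)$ adds $t$ to both delays. In particular,
$d(\alpha)=t$ means that, for each $\delta>0$ and all large $u$,
$$
\hat\alpha(u-t+\delta)<\alpha(u)<\hat\alpha(u-t-\delta).
$$
Polynomial factors do not change the delays. Neither do additive terms
$\pm e^{-u^2}$ when $d^-(\alpha)>-\infty$.

\subsection{Wald test}

For $0<\eta\le t$ introduce the event and the function
$$
D_u(t,\eta)=\{Z(v)\le u^{-20}Z(t-\eta)\text{ for all }v\ge t\},\qquad
\bar q(u)=q(u,20\ln u).
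$$
The next lemma is the main step. It shows that, once the likelihood ratio is
kept from growing after time $t$, a high peak just before $t$ costs little.

\begin{lemma}\label{L2}
There is a constant $C$, depending only on $\kappa$, such that for fixed
$0<\eta\le t$
$$
\Pb_u\bigl(D_u(t,\eta)\bigr)\ge\bar q(u-t)\exp\{-(C\eta+o(1))u^{2\kappa}\}.
$$
\end{lemma}

\begin{proof}
Put $r=u-t$ and $y=20\ln u$. We can write
$$
\tilde Y(v)=Y(t+v)-Y(t)=W(v)+f_r(v),\qquad v\ge-t,
$$
with a two-sided fBm $W$. The prediction formula of Gripenberg and Norros
\cite{GN}, after reversal of time and integration by parts, states that
\begin{gather*}
W(-\eta)=-\int_0^\infty w(v)W(v)\dd v+c_\kappa\eta^H\zeta,\\
w(v)=\frac{\sin\pi\kappa}{\pi}\,\frac{\eta^{1+\kappa}}{v^{1+\kappa}(\eta+v)}.
\end{gather*}
Here $c_\kappa>0$, and $\zeta$ is standard normal and independent of
$(W(v),\,v\ge0)$. The kernel is positive and satisfies
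\begin{equation}\label{kernel}
\int_0^\infty vw(v)\dd v=\eta,\qquad
w(v)\le\min\bigl(\eta^\kappa v^{-1-\kappa},\,\eta^{1+\kappa}v^{-2-\kappa}\bigr).
\end{equation}

Let $L=[r^{-2\kappa},r]$ and $L^c=\mathbb R_+\setminus L$. Consider the event
$$
G=\Bigl\{\sup_{v\ge0}\tilde Y(v)\le y\Bigr\}\cap
\Bigl\{\int_{L^c}w(v)W(v)\dd v\le0\Bigr\}.
$$
By Slepian's inequality, $\Pb(G)\ge q(r,y)/2\ge\bar q(r)/2$. On $G$ we have
$-W\ge f_r-y$ on $L$, and therefore
$$
\tilde Y(-\eta)-c_\kappa\eta^H\zeta\ge f_r(-\eta)+\int_Lw(v)(f_r(v)-y)\dd v.
$$
For $|v|\le r$ we have $f_r(v)\ge Hr^{2\kappa}v-Cr^{2\kappa-1}v^2$. The two
terms of order $\eta r^{2\kappa}$ cancel by the identity in \eqref{kernel}, so
the right-hand side is at least
$$
-Hr^{2\kappa}\int_{L^c}vw(v)\dd v
-Cr^{2\kappa-1}\Bigl(\eta^2+\int_0^rv^2w(v)\dd v\Bigr)-y\int_Lw(v)\dd v .
$$
By the inequality in \eqref{kernel}, this is at least
$-C\eta^{1+\kappa}r^\kappa-O(r^{2\kappa^2}\ln r)$, with $C$ depending only on
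$\kappa$. Since $2\kappa^2<\kappa$, the last term is $o(r^\kappa)$.

Thus $G$, together with an independent event of the form
$\{\zeta\ge(C\sqrt\eta+o(1))r^\kappa\}$, implies $\tilde Y(-\eta)\ge2y$ and
hence $D_u(t,\eta)$. The Gaussian tail estimate completes the proof.
\end{proof}

Let $\Omega_u$ be the event that $Y(v)\le-v$ for all $v\ge u^2$, and that
$$
|Y(v)-Y(v')|\le1/u\quad\text{whenever }v,v'\in[0,u^2+1],\ |v-v'|\le u^{-6}.
$$
For large $u$,
\begin{equation}\label{good}
\Pb_u(\Omega_u^c)\le e^{-u^2}.
\end{equation}
Indeed, the first condition can fail only if $W(v)>v^{2H}/4$ for some
$v\ge u^2$. The Gaussian maximal inequality on dyadic intervals bounds the
probability of this by $Ce^{-cu^{4H}}$. In the second condition the trend
contributes $O(u^{-4})$. The oscillation of $W$ on an interval of length
$2u^{-6}$ exceeds $1/(2u)$ with probability at most $Ce^{-cu^4}$, and $O(u^8)$
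such intervals suffice.

Below, a \emph{grid point} is a nonnegative multiple of $u^{-6}$, and $u$ is
large.

\begin{proposition}\label{P2}
We have $d(\bar q)=0$ and $d(\alpha^\circ)=g_\varepsilon$.
\end{proposition}

\begin{proof}
Put $t=g_\varepsilon$. On $\Omega_u\cap\{\hat u\le t\}$, the last grid point
$s\le\hat u$ satisfies $\sup Z^s\le e^{1/u}\le h_\varepsilon$. The restart
property and the monotonicity of $\hat\alpha$ give
$$
\alpha^\circ(u)\le(1+tu^6)\,\hat\alpha(u-t)+e^{-u^2}.
$$
Hence $d^+(\alpha^\circ)\le t$. On the other hand,
$D_u(t,\eta)\subset\{\hat u\le t\}$. Applying Lemma~\ref{L2} and letting
$\eta\to0$, we get $d^\pm(\alpha^\circ)\ge t+d^\pm(\bar q)$. Finally,
$d^-(\bar q)\ge0$ because $\bar q\ge\hat\alpha$. These inequalities imply both
assertions.
\end{proof}

\subsection{Bayes tests}

The equality $d(\bar q)=0$ says that a polynomial change of the threshold of
the GLRT causes no delay. This lets us pass between suprema and integrals.

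\begin{proposition}\label{P3}
We have $d(\tilde\alpha)=k_\varepsilon$ and $d(\alpha^\star)=0$.
\end{proposition}

\begin{proof}
\emph{Upper bounds.} On $\Omega_u$ the maximum of $Z$ is attained in
$[0,u^2]$, and so
\begin{equation}\label{supint}
\sup Z\le2u^6\int_0^\infty Z(v)\dd v.
\end{equation}
Hence $\alpha^\star(u)\le\bar q(u)+e^{-u^2}$ and $d^+(\alpha^\star)\le0$.

Fix $t>k_\varepsilon$. If $\tilde u\le k_\varepsilon$, Markov's inequality
gives $\int_0^tZ\ge(1-k_\varepsilon/t)\int_0^\infty Z$. On $\Omega_u$ it then
follows from \eqref{supint} that $\sup Z\le u^7Z(s)$ for some grid point
$s\le t$. Therefore
$$
\tilde\alpha(u)\le(1+tu^6)\,\bar q(u-t)+e^{-u^2}.
$$
Letting $t\downarrow k_\varepsilon$, we obtain
$d^+(\tilde\alpha)\le k_\varepsilon$.

\emph{Lower bounds.} Fix $0<\eta\le t$ and put $E_u=D_u(t,\eta)\cap\Omega_u$.
By Lemma~\ref{L2}, \eqref{good} and Proposition~\ref{P2}, the function
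$u\mapsto\Pb_u(E_u)$ has lower delay at least $t-C\eta$. Let
$M=\max_{[0,t]}Z\ge1$. On $E_u$ we have $\int_0^tZ\ge Mu^{-6}/2$, and
\begin{equation}\label{tail}
\int_t^\infty(1+v)Z(v)\dd v\le2Mu^{-16}+\int_{u^2}^\infty(1+v)e^{-v}\dd v
\le u^{-9}\int_0^tZ(v)\dd v.
\end{equation}
In particular $\tilde u\le t+u^{-9}$. For $t<k_\varepsilon$ this gives
$d^-(\tilde\alpha)\ge t-C\eta$. Hence $d^-(\tilde\alpha)\ge k_\varepsilon$.

Now take $t=m_\varepsilon/4$. By \eqref{tail}, on $E_u$ there is a grid point
$s\le t$ with $\int_0^\infty Z\le2tM\le4tZ(s)$. Then
$\int_0^\infty Z^s\le m_\varepsilon$. The restart property and the
monotonicity of $\alpha^\star$ give
$$
\Pb_u(E_u)\le(1+tu^6)\,\alpha^\star(u-t).
$$
Thus $d^-(\alpha^\star)+t\ge t-C\eta$, and we let $\eta\to0$.
\end{proof}

\subsection{Example}

The simulations of \cite{DKY} use $\kappa=0.4$, for which
$\omega\approx0.391$ and $\gamma\approx0.521$. At the level
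$\varepsilon=0.05$ the simulated threshold is $k_\varepsilon\approx2.08$, so
$u^{-0.8}\ln(\tilde\alpha/\hat\alpha)$ converges to about $0.97$. By
Theorem~\ref{T1}, the BT1 is eventually the \emph{least} powerful of the four
tests whenever $k_\varepsilon>g_\varepsilon$. The simulated thresholds in
Table~1 of \cite{DKY} satisfy this inequality at every listed level except
$0.01$. The theorem does not contradict the curves simulated there, which
cover a bounded range of $u$. It shows that the advantage of the BT1 over the
GLRT is reversed further out.

\section{Discontinuous intensity}

The number $r=(\rho-1)/\ln\rho$ lies strictly between $1$ and $\rho$. Put
$$
I=r\ln r-r+1>0,\qquad \nu=\frac{\ln(\rho/r)}{\ln\rho}\in(0,1).
$$

\begin{theorem}\label{T2}
Let $\rho>0$, $\rho\ne1$. Take any finite thresholds for which the four
acceptance probabilities at $u=0$ are positive. Then, as $u\to\infty$,
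$$
\hat\alpha(u)\asymp\alpha^\circ(u)\asymp\alpha^\star(u)\asymp u^{-3/2}e^{-Iu},
\qquad \tilde\alpha(u)\asymp u^{-3/2-\nu}e^{-Iu}.
$$
\end{theorem}

The reason for the gain is that the BT1 can accept only if $Z(u)$ is of order
$1/u$ or less, while the other tests tolerate $Z(u)$ of order $1$. The same
constraint is present for the cusp, but there the delay outweighs it.

\subsection{Random walk estimates}

Let $\Qb$ be the law under which $N$ has constant intensity $r$. Under $\Qb$,
the sequence $S_j=Y(j)$ is a centred random walk with finite positive
variance. For $l\le u$, the density of $\Pb_u$ with respect to $\Qb$ on the
paths up to time $l$ is
\begin{equation}\label{tilt}
(\rho/r)^{N(l)}e^{-(\rho-r)l}=\exp\{\nu S_l-Il\}.
\end{equation}

We use two known estimates for such walks (see \cite{AS} and
\cite[Appendix A]{Shi}). First, for $x,y\ge0$, $z\le y$ and all $l$,
\begin{equation}\label{R1}
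\Qb\Bigl\{\max_{j\le l}S_j\le y,\ \max_{3l/4\le j\le l}S_j\le z,\
z-S_l\in[x,x+1]\Bigr\}\le\frac{C(1+x)(1+y)}{(1+l)^{3/2}}.
\end{equation}
Second, there is a constant $C_0$ such that, if $0\le z_l=O(\sqrt l)$, then
for large even $l$
\begin{equation}\label{R2}
\Qb\Bigl\{\max_{j\le l}S_j\le0,\ \max_{l/2<j\le l}S_j\le-z_l,\
S_l\ge-z_l-C_0\Bigr\}\ge c\,l^{-3/2}.
\end{equation}

The function $Z(v)e^{(\rho-1)v}$ is monotone. Hence every path satisfies
\begin{equation}\label{path}
\sup_{[j,j+1]}Z\le C\max\bigl(Z(j),Z(j+1)\bigr),\qquad
Z(j+1)\le C\int_j^{j+2}Z(v)\dd v,\qquad j\ge0.
\end{equation}
For $s\in\{0,1\}$ we put
$$
J_s(Z)=\int_0^\infty(1+v)^sZ(v)\dd v,\qquad q_s(u)=u^{-3/2-s\nu}e^{-Iu}.
$$

\begin{lemma}\label{L3}
There are constants $C$, $c$ and $M$ such that, for $s\in\{0,1\}$, all
$A\ge1$ and all large $u$,
\begin{align}
\Pb_u\{Z(j)\le A(1+j)^{-s}\text{ for }j=0,1,\dots\}&\le CA\,q_s(u),\label{up}\\
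\Pb_u\{J_s(Z)\le M\}&\ge c\,q_s(u).\label{low}
\end{align}
\end{lemma}

\begin{proof}
Let $l$ be the largest even integer not exceeding $u$. Apply \eqref{tilt} and
\eqref{R1} with $y=\ln A$ and $z=y-s\ln(1+3l/4)$. The probability in
\eqref{up} is at most
$$
Ce^{-Il}l^{-3/2}(1+y)\sum_{x=0}^\infty(1+x)e^{\nu(z-x)}
\le C(1+\ln A)A^\nu q_s(u),
$$
which proves \eqref{up}.

Let $E$ be the event in \eqref{R2} with $z_l=s\ln l$, and put
$$
\Sigma=\sum_{j=0}^l\bigl((1+j)^se^{S_j}\bigr)^{1/4}.
$$
To estimate the $j$-th term, we cut the walk at time $j$ and apply \eqref{R1}
to each piece. For $j\le3l/4$ the second piece has length at least $l/4$, and
its last quarter lies in $(l/2,l]$. Hence
$$
\Qb\{E,\ -S_j\in[x,x+1]\}\le C(1+x)^2(1+j)^{-3/2}l^{-3/2}.
$$
On this event the $j$-th term is at most $(1+j)^{1/4}e^{-x/4}$. For $j>3l/4$
the last quarter of the first piece and the whole second piece lie in
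$(l/2,l]$. Hence
$$
\Qb\{E,\ -z_l-S_j\in[x,x+1]\}\le C(1+x)^2l^{-3/2}(1+l-j)^{-3/2}.
$$
On this event the $j$-th term is at most $Ce^{-x/4}$. Summing over integers
$x\ge0$ and over $j$, we get $\Ex_{\Qb}[\Sigma;E]\le Cl^{-3/2}$.

By \eqref{R2} and Markov's inequality, there is a constant $M_1$ for which the
event $E'=E\cap\{\Sigma^4\le M_1\}$ satisfies $\Qb(E')\ge c\,l^{-3/2}$. By
\eqref{tilt}, $\Pb_u(E')\ge c\,q_s(u)$. On $E'$ we have
$\sum_{j\le l}(1+j)^sZ(j)\le M_1$, so \eqref{path} gives
$$
J_s(Z)\le CM_1+M_1J_s(Z^l).
$$
The process $Z^l$ is independent of $E'$ and has the law $\Pb_{u-l}$, with
$u-l<2$. Hence the variables $J_s(Z^l)$ are bounded in probability, and
\eqref{low} follows.
\end{proof}

\subsection{GLRT, Wald test and Bayes tests}

\begin{proof}[Proof of Theorem~\ref{T2}]
Put $s=1$ for the BT1 and $s=0$ for the other tests.

\emph{Upper bounds.} Fix an integer
$T\ge\max(g_\varepsilon,k_\varepsilon)+2$. We claim that acceptance implies
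\begin{equation}\label{accept}
(1+j)^sZ(T+j)\le C\sup_{[0,T]}Z,\qquad j=0,1,\dots
\end{equation}
For the GLRT and the WT this is immediate, since $Z(0)=1$. For the BT2 it
follows from \eqref{path}. The BT1 accepts when
$$
\int_{k_\varepsilon}^\infty(v-k_\varepsilon)Z(v)\dd v\le
\int_0^{k_\varepsilon}(k_\varepsilon-v)Z(v)\dd v,
$$
and by \eqref{path} the left-hand side is at least $c(1+j)Z(T+j)$. This proves
\eqref{accept}.

Now condition on the path up to time $T$, and apply \eqref{up} to $Z^T$ with
$A=C\sup_{[0,T]}Z/Z(T)$. This variable has a finite mean, which is the same
for all $u\ge T$. So the acceptance probability is at most
$Cq_s(u-T)\le Cq_s(u)$.

\emph{Lower bounds.} We first check that the two Bayes statistics almost
surely differ from their thresholds under $\Pb_0$. Let $w(v)=1$ or
$w(v)=v-k_\varepsilon$. Given all the other points of $N$, the first point
$t_1$ is uniform on an interval. The derivative of $\int wZ$ with respect to
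$t_1$ is $(1-\rho)w(t_1)e^{-(\rho-1)t_1}$, which vanishes at one point at
most. Hence $\int wZ$ has no atoms.

Take an accepted path and replace $Z^T$ by any path with $J_s\le M$. By
\eqref{path}, the part of the new path after time $T$ has supremum and
integral $O(Z(T))$. If $s=1$, its first moment is $O(TZ(T))$. Under $\Pb_0$ we
have $TZ(T)\to0$ almost surely. Since $Z(0)=1$ and the Bayes inequalities are
almost surely strict, almost every accepted path remains accepted under all
such replacements once $T$ is large enough.

Consequently there are a number $T$ and an event $G$, determined by the path
on $[0,T]$, such that $\Pb_0(G)>0$ and the test accepts on
$G\cap\{J_s(Z^T)\le M\}$. For $u\ge T$ we have $\Pb_u(G)=\Pb_T(G)>0$, because
the laws on $[0,T]$ are equivalent. By independence and \eqref{low}, the
acceptance probability is at least $c\,q_s(u-T)\ge c\,q_s(u)$.
\end{proof}

\subsection{Example}

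The simulations of \cite{DKY} use $\rho=3$, for which $I\approx0.270$ and
$\nu\approx0.455$. The advantage of the BT1 seen there therefore persists and
grows like $u^\nu$. It is small compared with the distance to the N-PT, whose
exponent is $2-\ln3\approx0.901$.

\section{Arbitrary tests}

We now treat both models together. Let $-K(u)$ and $\sigma^2(u)$ be the mean
and the variance of $Y(u)$ under $\Pb_0$:
\begin{align*}
K(u)&=u^{2H}/2,&\sigma(u)&=u^H&&\text{for the cusp},\\
K(u)&=(\rho-1-\ln\rho)u,&\sigma(u)&=|\ln\rho|\sqrt u&&\text{for the jump}.
\end{align*}
For the jump we put $H=1/2$. The N-PT, which knows $u$, has limit error
probability $\exp\{-K(u)+O(\sigma(u))\}$.

None of the four tests attains the exponent $K(u)$. For the cusp this is the
inequality $\gamma<1$. For the jump, the function $x\ln(x/\rho)-x+\rho$
decreases strictly as $x$ moves from $1$ to $\rho$, and its values at $1$ and
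$r$ are $\rho-1-\ln\rho$ and $I$.

For a continuous nondecreasing function $\phi\ge1$ on $[1,\infty)$, put
$$
B(u)=-K(u)+\sigma(u)\phi(u),\qquad
\mathcal I(\phi)=\int_1^\infty\phi(u)^{\frac1H-1}e^{-\phi(u)^2/2}\,
\frac{{\rm d}u}{u}.
$$

\begin{theorem}\label{T3}
Consider either model, and let $\varepsilon\in(0,1)$ and $\phi$ be as above.
A test $\psi_n\in\mathcal K_\varepsilon$ such that
\begin{equation}\label{best}
\limsup_{n\to\infty}\bigl(1-\beta(\psi_n,u)\bigr)\le e^{B(u)}
\quad\text{for all large }u
\end{equation}
exists if and only if $\mathcal I(\phi)<\infty$.
\end{theorem}

For instance, if $\phi(u)^2=2\ln\ln u+b\ln\ln\ln u$ for large $u$, the bound
is attainable exactly when $b>1+1/H$.

\begin{lemma}\label{L4}
For every $A\in\mathbb R$, the probability
$$
\Pb_0\{Y(u)\le B(u)+A\ln u\text{ for all large }u\}
$$
is $1$ if $\mathcal I(\phi)<\infty$, and $0$ otherwise.
\end{lemma}

\begin{proof}
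In the jump case, the approximation of Koml\'os, Major and Tusn\'ady
\cite{KMT} replaces $(Y+K)/|\ln\rho|$ by a Wiener process, with an error that
is eventually at most $C\ln u$. So it suffices to consider the inequality
$W(u)\le u^H\phi(u)+A\ln u$ for an fBm with $H\in[1/2,1)$.

The theorem of Qualls and Watanabe \cite{QW} concerns a centred stationary
Gaussian process whose covariance is $1-c|t|^{2H}+o(|t|^{2H})$ at zero and
decays at least polynomially. It states that the process eventually stays
below a positive nondecreasing function $g$ with probability $1$ or $0$,
according as $\int^\infty g^{1/H-1}e^{-g^2/2}\dd t$ converges or diverges.
Applied to $e^{-Ht}W(e^t)$, it gives the lemma for $A=0$. In particular,
$W(u)\le u^H\sqrt{\ln u}$ eventually.

For general $A$, put $\phi_1=\min(\phi,\sqrt{\ln u})$ for $u\ge3$. The
integrals for $\phi$ and $\phi_1$ converge or diverge together, and
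$\ln u=o(u^H/\phi_1(u))$. If they converge, then so does the integral for
$\phi_1-1/\phi_1$, and the claim follows. If they diverge, then so does the
integral for the nondecreasing function $\phi_1+1/\phi_1$. Then
$W(u)>u^H(\phi_1+1/\phi_1)$ for arbitrarily large $u$. At such points,
eventually $\phi_1=\phi$, and the claim follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
Both directions use the identity
\begin{equation}\label{change}
1-\beta(\psi_n,u)=\Ex_{\vartheta_1}(1-\psi_n)Z_n(u).
\end{equation}

Suppose that $\mathcal I(\phi)<\infty$. By Lemma~\ref{L4}, there is $u_0$ such
that $Y\le B-1$ on $[u_0-1,\infty)$ with $\Pb_0$-probability greater than
$1-\varepsilon/2$. Consider the events
$$
G_n(T)=\{\ln Z_n(v)>B(v)\text{ for some }v\in[u_0,T]\}.
$$
The weak convergence of $Z_n$ and the continuity of $B$ give
$\limsup_n\Pb_{\vartheta_1}(G_n(T))\le\varepsilon/2$ for each $T$. Choose
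$T_n\to\infty$ so slowly that
$\varepsilon_n=\Pb_{\vartheta_1}(G_n(T_n))<\varepsilon$ for large $n$. Let
$\psi_n=1$ on $G_n(T_n)$, and
$\psi_n=(\varepsilon-\varepsilon_n)/(1-\varepsilon_n)$ elsewhere. This test
has size $\varepsilon$. By \eqref{change}, it satisfies
$1-\beta(\psi_n,u)\le e^{B(u)}$ for all $u\in[u_0,T_n]$.

Conversely, suppose that $\psi_n\in\mathcal K_\varepsilon$ satisfies
\eqref{best}. By \eqref{change}, for every large integer $j$,
$$
\limsup_{n\to\infty}\Ex_{\vartheta_1}\bigl[1-\psi_n;\ Z_n(j)>j^2e^{B(j)}\bigr]
\le j^{-2}.
$$
We sum over $j_0\le j\le j_1$, use the convergence of finite-dimensional
distributions, and let $j_1\to\infty$. This gives
$$
1-\varepsilon\le\Pb_0\{Y(j)\le B(j)+2\ln j\text{ for all }j\ge j_0\}
+\sum_{j\ge j_0}j^{-2}.
$$
For large $j_0$ the probability on the right is therefore positive. The
oscillations of $Y+K$ on the intervals $[j,j+1]$ are identically distributed
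and have exponential moments. By the Borel-Cantelli lemma, they are eventually
at most $C\ln j$. Since $\sigma\phi$ is nondecreasing, with positive
probability $Y(u)\le B(u)+(C+2)\ln u$ for all large $u$. By Lemma~\ref{L4},
$\mathcal I(\phi)<\infty$.
\end{proof}

\end{document}
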